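\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\av}{\mathcal{I}}

\title{Periodic Waves of the Rock-Paper-Scissors Spatial Replicator with Bias $-1\le a<0$: Classification in an Infinite Population and Existence in a Finite One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study traveling waves of the one-dimensional spatial replicator for rock-paper-scissors with bias $a$ and diffusion constant $D$. In an infinite population with $a<0$, every cycle of the unbiased aspatial game is, after rescaling, an exact traveling wave. For $-1\le a<0$ we prove that there are no other waves that are periodic or that keep all strategies bounded away from zero. These waves share one speed and, up to translation and reflection, there is exactly one of each wavelength greater than $2\pi\sqrt{6D/|a|}$. For the same range of $a$, the finite population model also has a wave of each such wavelength. Its proportions keep a constant amplitude while the total population decays exponentially. Neither model has periodic waves when $a\ge0$.
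\end{abstract}

\section{Introduction}
The replicator dynamic is a standard model of selection in evolutionary games \cite{HS98}, and it has been given a spatial structure in two closely related ways. Vickers \cite{V89} lets the strategy proportions diffuse. Durrett and Levin \cite{DL94} let the population counts diffuse, which couples the proportions to the total population. Griffin, Mummah and deForest \cite{GMD} extend the second model to an arbitrary payoff matrix. Following them, we call the two models the \emph{infinite} and the \emph{finite population} spatial replicator.

In \cite{GMD}, the two models are compared on the biased rock-paper-scissors (RPS) game:
\begin{equation}
\bA=\begin{bmatrix}0&-1&1+a\\1+a&0&-1\\-1&1+a&0\end{bmatrix}.
\label{eqn:A}
\end{equation}
For $-2<a<0$ and diffusion constant $D$, the authors find a Hopf bifurcation in the traveling wave equation of the infinite population model at the speed:
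\begin{equation}
\tilde c=(a+2)\sqrt{\frac{D}{-2a}}.
\label{eqn:c}
\end{equation}
This gives waves of small amplitude, with speed near $\tilde c$ and wavelength near:
\begin{equation}
L_*=2\pi\sqrt{\frac{6D}{-a}}.
\label{eqn:L}
\end{equation}
On the basis of simulations, they report that the finite population model has no such waves.

Later work on these equations also proceeds by Hopf bifurcation. Griffin, Feng and Wu \cite{GFW} treat RPS with higher order interactions and zero mean fitness. They obtain finite population waves by taking a total population that is exponential in space. Visomirski and Griffin \cite{VG} treat cycles of five and six strategies, assuming $a>-1$ so that dominance remains cyclic. A local analysis of this kind does not determine whether large waves exist, which speeds and wavelengths occur, or whether there are waves unrelated to the bifurcation. Results on other models of cyclic competition are discussed in Appendix~\ref{sec:Other}.

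In this paper we study the waves of \cref{eqn:A} with no restriction on amplitude. Call a wave \emph{persistent} if all three proportions are bounded away from zero. We show:
\begin{enumerate}
\item[(i)] For every $a<0$, the infinite population model has an explicit wave of speed $\tilde c$ for each wavelength $L>L_*$. The profiles are the cycles of the \emph{unbiased} aspatial game (\cref{thm:Exact}).
\item[(ii)] For $-1\le a<0$, every periodic or persistent wave of that model is one of these, up to translation and reflection. No symmetry of the wave is assumed (\cref{thm:Class}).
\item[(iii)] For $-1\le a<0$, the finite population model has a periodic wave of every wavelength $L>L_*$, in which the proportions travel unchanged while the total population decays. Waves of small amplitude exist for every $a<0$ (\cref{thm:Finite}).
\end{enumerate}
For periodic waves, the range of $a$ in (ii) cannot be enlarged: there are none when $a\ge0$, and additional standing profiles appear when $a<-1$. By (iii), the loss of the wave observed in \cite{GMD} is not due to non-existence. We make no claim about stability.

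\section{Model}\label{sec:Model}
Let $\bu=\langle u_1,u_2,u_3\rangle$ be the vector of proportions, which lies in the unit simplex. Let $M>0$ be the total population, let $\mathbf e_i$ be the $i^\text{th}$ unit vector, and fix $D>0$. The finite population spatial replicator of \cite{GMD} is:
\begin{equation}
\left\{
\begin{aligned}
\frac{\partial u_i}{\partial t}&=u_i\left(\mathbf e_i^T\bA\bu-\bu^T\bA\bu\right)
+D\left(\frac2M\frac{\partial M}{\partial x}\frac{\partial u_i}{\partial x}+\frac{\partial^2u_i}{\partial x^2}\right),\\
\frac{\partial M}{\partial t}&=M\,\bu^T\bA\bu+D\frac{\partial^2M}{\partial x^2}.
\end{aligned}\right.
\label{eqn:Finite}
\end{equation}
The infinite population spatial replicator is:
\begin{equation}
\frac{\partial u_i}{\partial t}=u_i\left(\mathbf e_i^T\bA\bu-\bu^T\bA\bu\right)+D\frac{\partial^2u_i}{\partial x^2}.
\label{eqn:Infinite}
\end{equation}

A \emph{wave} of \cref{eqn:Infinite} is a non-constant classical solution $\bu(x-ct)$ on the whole line, where $c=0$ is allowed. It is \emph{persistent} if $u_i\ge\eta$ everywhere for all $i$ and some $\eta>0$. A \emph{periodic wave} of \cref{eqn:Finite} is a solution of the form:
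\[
\bu=\bu(x-ct),\qquad M=e^{\gamma t}m(x-ct),
\]
where $\bu$ is non-constant, $m>0$, and $\bu$ and $m$ have a common period. The factor $e^{\gamma t}$ is natural here, because adding a constant to all payoffs shifts $\gamma$ and leaves the proportions unchanged. In both models, the \emph{wavelength} is the least period of $\bu$. Reflection in $x$ turns a wave of speed $c$ into one of speed $-c$.

Indices are taken modulo three, and $\bu^*=\langle\frac13,\frac13,\frac13\rangle$. Define:
\[
q=|\bu|^2,\qquad P=u_1u_2u_3,\qquad g_i=u_{i-1}-u_{i+1},\qquad G_i=u_ig_i,\qquad S_i=u_i(q-u_i).
\]
Then $\sum_ig_i=\sum_iu_ig_i=0$ and $|\bg|^2=3q-1=3|\bu-\bu^*|^2$. The field $\bG$ is the replicator field of unbiased RPS. Since $\mathbf e_i^T\bA\bu=(1+\frac a2)g_i+\frac a2(1-u_i)$ and $\bu^T\bA\bu=\frac a2(1-q)$, a wave profile satisfies:
\begin{equation}
D\bu''+\left(c+2D\frac{m'}m\right)\bu'+\left(1+\frac a2\right)\bG+\frac a2\bS=\mathbf 0,
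\label{eqn:Raw}
\end{equation}
where we put $m\equiv1$ in the infinite population case. In the interior of the simplex, let $p_i=u_i'/u_i$ and $\ell=\log P$. Dividing the $i^\text{th}$ equation by $u_i$ and summing yields:
\begin{equation}
D\ell''+\left(c+2D\frac{m'}m\right)\ell'+D|\bp|^2+\frac a2|\bg|^2=0.
\label{eqn:RawLog}
\end{equation}
The only constant interior solution is $\bu^*$. This follows from \cref{eqn:RawLog} if $a\ne0$ and from \cref{eqn:Raw} if $a=0$.

For a wave of \cref{eqn:Infinite}, the function $D\bu'+c\bu$ has a bounded derivative and bounded averages over unit intervals. Hence $\bu'$ is bounded, and so are the higher derivatives. Any sequence of translates therefore has a subsequence that converges in $C^2_{\mathrm{loc}}$ to a solution of \cref{eqn:Raw} with the same $c$.

\begin{lemma}\label{lem:Basic}
If $a\ge-1$, a periodic wave of either model has positive components. If $a\ge0$, neither model has a periodic wave, and \cref{eqn:Infinite} has no persistent wave.
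\end{lemma}
\begin{proof}
A periodic function $f$ with $f''+bf'\le0$, where $b$ is continuous, must be constant. Indeed, $e^{\int b}f'$ is non-increasing and has zeros tending to both $\pm\infty$.

Suppose a component of a periodic wave, say $u_3$, has a zero. Then $u_3'$ vanishes there too, and $u_3\equiv0$ because $u_3$ solves a linear homogeneous equation. The reaction term for $u_2$ becomes $u_1u_2(1+au_1)\ge0$. Thus $u_2$ is constant, and so is $\bu$, which is a contradiction.

Now let $a\ge0$. For a periodic wave, \cref{eqn:RawLog} shows that $\ell$ is constant, and then that $\bp\equiv\mathbf0$. For a persistent wave of \cref{eqn:Infinite}, integrating \cref{eqn:RawLog} gives $\int_{\mathbb R}|\bp|^2<\infty$. Hence $\bp\to\mathbf0$ at $\pm\infty$, and every limit of translates at $\pm\infty$ is the constant $\bu^*$. It follows that $D\ell'+c\ell$ has the same limit at both ends. Integrating \cref{eqn:RawLog} over $\mathbb R$ now gives $\bp\equiv\mathbf0$. In both cases $\bu$ would be constant.
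\end{proof}

For the rest of the paper we assume $a<0$. Let:
\[
\kappa=\sqrt{\frac{-a}{2D}},\qquad \sigma=\frac{a+2}{-a},\qquad \nu=\frac{c}{D\kappa},\qquad z=\kappa(x-ct).
\]
Notice that $c=\tilde c$ is equivalent to $\nu=\sigma$, and that $a\ge-1$ is equivalent to $\sigma\ge1$. In the variable $z$, the infinite population profile equation is:
\begin{equation}
\bu''+\nu\bu'+\sigma\bG-\bS=\mathbf0.
\label{eqn:TW}
\end{equation}
Writing $\gamma=\frac a2(1-\Gamma)$, the finite population profile equations are:
\begin{equation}
\bu''+\left(\nu+2\frac{m'}m\right)\bu'+\sigma\bG-\bS=\mathbf0,\qquad
m''+\nu m'+(q-\Gamma)m=0.
\label{eqn:TWF}
\end{equation}

\section{Derivation of Exact Traveling Waves}\label{sec:Exact}
Let $\nabla\bG$ be the Jacobian matrix of $\bG$. We compute:
\[
(\nabla\bG\,\bG)_i=u_i\left(g_i^2+u_{i-1}g_{i-1}-u_{i+1}g_{i+1}\right)
=u_i\left(u_{i-1}^2+u_{i+1}^2-u_i(1-u_i)\right).
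\]
That is:
\begin{equation}
\nabla\bG\,\bG=\bS.
\label{eqn:Key}
\end{equation}
Thus every solution of the first order system:
\begin{equation}
\bu'=-\bG(\bu)
\label{eqn:First}
\end{equation}
satisfies $\bu''=\bS$ and solves \cref{eqn:TW} with $\nu=\sigma$. On an edge of the simplex, this reduction gives the classical logistic front of a cubic reaction-diffusion equation \cite{HR75}.

The solutions of \cref{eqn:First} are known in terms of elliptic functions (see e.g., \cite{SNV}), and monotonicity of their period is a case of \cite{CG93}. For completeness we derive the formulas that we need. In the coordinates $(u_1,u_2)$ we have $G_1=\partial P/\partial u_2$ and $G_2=-\partial P/\partial u_1$. The non-constant interior orbits are therefore the closed curves $P=K$ with $0<K<\frac1{27}$. On such a curve $(u_1')^2=u_1^2(1-u_1)^2-4Ku_1$, so $y=K/u_1>K$ satisfies:
\[
(y')^2=(y-K)^2-4y^3.
\]
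The cubic on the right has roots $0<y_1<K<y_2<3K<y_3$. Up to translation:
\begin{equation}
u_1(z)=\frac{K}{y_3-(y_3-y_2)\operatorname{sn}^2\left(\sqrt{y_3-y_1}\,z,k\right)},\qquad k^2=\frac{y_3-y_2}{y_3-y_1}.
\label{eqn:sn}
\end{equation}
By cyclic symmetry, the other two components are translates of $u_1$ by $\pm\frac13$ of the period.

The period is:
\begin{equation}
T(K)=2\pi\sqrt3\;{}_2F_1\left(\tfrac13,\tfrac23;1;1-27K\right).
\label{eqn:Period}
\end{equation}
To see this, note that the area element is $dK\,dz$. For each integer $j\ge0$, the Dirichlet integral gives:
\[
\int_0^{1/27}K^jT(K)\,dK=\iint P^j\,du_1\,du_2=\frac{(j!)^3}{(3j+2)!}.
\]
On the other hand, termwise integration, Gauss's summation formula and the triplication formula for the gamma function give:
\[
\int_0^1t^j\,{}_2F_1\left(\tfrac13,\tfrac23;1;1-t\right)dt
=\frac{{}_2F_1\left(\frac13,\frac23;j+2;1\right)}{j+1}
=\frac{27^{j+1}(j!)^3}{2\pi\sqrt3\,(3j+2)!}.
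\]
The two sides of \cref{eqn:Period} are continuous, are integrable on a bounded interval, and have the same moments. Hence they are equal. The hypergeometric series has positive coefficients and diverges at $1$, so $T$ decreases strictly from $\infty$ to $2\pi\sqrt3=\kappa L_*$. We have proved the following.

\begin{theorem}\label{thm:Exact}
Let $a<0$. For each $K\in(0,\frac1{27})$, the solution of \cref{eqn:First} with $P=K$, evaluated at $z=\kappa(x-\tilde ct)$, is a periodic wave of \cref{eqn:Infinite}. Its wavelength is:
\begin{equation}
L=L_*\cdot{}_2F_1\left(\tfrac13,\tfrac23;1;1-27K\right),
\label{eqn:LK}
\end{equation}
which takes each value in $(L_*,\infty)$ exactly once.
\end{theorem}

In particular, the Hopf bifurcation found in \cite{GMD} is degenerate. A continuum of periodic orbits, whose profiles fill the interior of the simplex apart from $\bu^*$, occurs at the single speed $\tilde c$.

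\section{Classification of Waves with Infinite Population}\label{sec:Class}
In this section we assume $\sigma\ge1$ and show that there are no other persistent waves. Let $\bu$ be a non-constant solution of \cref{eqn:TW} with $u_i\ge\eta>0$. After a reflection we may assume $\nu\ge0$. We first bound $\nu$ from below and show that $\bu$ rotates about $\bu^*$. We then restrict the direction in which $\bu'$ can deviate from $-\bG$, and use this restriction at the extrema of $P$.

Dividing \cref{eqn:TW} by $u_i$, and then summing over $i$, gives:
\begin{align}
p_i'+p_i^2+\nu p_i+\sigma g_i+u_i-q&=0,\label{eqn:p}\\
\ell''+\nu\ell'&=|\bg|^2-|\bp|^2.\label{eqn:ell}
\end{align}

\subsection{Bounds on the Wave Speed}
Since $\bu$ need not be periodic, we need a substitute for the average over a period. Let $\omega=|\bg|^2+|\bu'|^2$ and define:
\[
\av[f]=\lim_{R\to\infty}\frac{\int_{-R}^Rf\,dz}{\int_{-R}^R\omega\,dz}.
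\]
Apart from total derivatives, we apply $\av$ to finitely many functions, each bounded in absolute value by a multiple of $\omega$. The limit is taken along one sequence of $R$ for which all of these limits exist.

If $\Psi$ is smooth for $\bu$ in the interior of the simplex, then $\av[\Psi(\bu,\bu')']=0$. This is clear when $\int_{\mathbb R}\omega=\infty$, since $\Psi(\bu,\bu')$ is bounded. Otherwise the uniformly continuous function $\omega$ tends to zero. Then $(\bu,\bu')\to(\bu^*,\mathbf0)$ at both ends, and the boundary terms cancel.

\begin{lemma}\label{lem:Speed}
We have $\nu\ge1$ and $\sigma-\nu\le\sqrt6/2$.
\end{lemma}
\begin{proof}
Put $I_1=\av[|\bu'|^2]$, $I_2=-\av[\bG\cdot\bu']$ and $I_3=\av[|\bG|^2]$. From \cref{eqn:ell}:
\begin{equation}
\av[|\bp|^2]=\av[|\bg|^2].
\label{eqn:pg}
\end{equation}
Since $|\bu'|\le|\bp|\le|\bu'|/\eta$ and $\av[\omega]=1$, both $I_1$ and $\av[|\bg|^2]$ are positive.

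Let $\delta=\sum_iu_i^2g_i=\sum_i(u_i-\frac13)^2g_i$ and $r=\sum_iu_i(u_i-q)^2\ge0$. Direct computation gives:
\begin{gather*}
\bu\cdot\bG=-\bg\cdot\bS=\delta,\qquad \bu\cdot\bS=-r,\qquad \bg\cdot\bG=r+2|\bG|^2,\\
\bg'\cdot\bu'=0,\qquad \delta'=(3\bG-\bg)\cdot\bu',\qquad \bS\cdot\bu'=\Big(\tfrac14q^2-\tfrac13\sum_iu_i^3\Big)'.
\end{gather*}
To check the formula for $\bg\cdot\bG$, put $Q=u_1u_2+u_2u_3+u_3u_1$. Then $\bg\cdot\bG=Q-9P$, $r=Q+3P-4Q^2$ and $|\bG|^2=2Q^2-6P$.

Take the inner product of \cref{eqn:TW} with $\bu'$, $\bu$ and $\bg$ in turn and apply $\av$. We obtain:
\[
\nu I_1=\sigma I_2,\qquad I_1=\sigma\av[\delta]+\av[r],\qquad 3\nu I_2=\sigma\av[r]+2\sigma I_3+\av[\delta].
\]
Eliminating $I_2$ and $\av[\delta]$ yields:
\[
3\nu^2I_1=I_1+(\sigma^2-1)\av[r]+2\sigma^2I_3.
\]
By the Cauchy--Schwarz inequality, $\sigma^2I_3\ge\sigma^2I_2^2/I_1=\nu^2I_1$. Hence $\nu^2\ge1$.

Next, multiply \cref{eqn:p} by $g_i$, sum over $i$ and apply $\av$:
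\[
\sigma\av[|\bg|^2]=-\nu\av[\bp\cdot\bg]+\av\Big[\bp\cdot\bg'-\sum_ig_ip_i^2\Big].
\]
Using $u_i'=u_ip_i$, we have:
\[
\bp\cdot\bg'-\sum_ig_ip_i^2=\sum_iu_i(p_{i+1}-p_{i-1})(p_i-p_{i+1}-p_{i-1})\le\frac{\sqrt6}2|\bp|^2.
\]
The inequality holds because the two linear forms in each product have orthogonal coefficient vectors, of lengths $\sqrt2$ and $\sqrt3$. By \cref{eqn:pg} and Cauchy--Schwarz, $\sigma\le\nu+\sqrt6/2$.
\end{proof}

\subsection{Rotation about the Interior Fixed Point}
Let $\Omega=-\bg\cdot\bu'$. Up to a constant factor, this is the angular momentum of the profile about $\bu^*$. We will need the next lemma for both models.

\begin{lemma}\label{lem:Rot}
Let $\sigma\ge1$. For a persistent wave of \cref{eqn:Infinite} or a periodic wave of \cref{eqn:Finite}, we have $\nu\Omega>0$ everywhere. In particular, the profile never passes through $\bu^*$.
\end{lemma}
\begin{proof}
Since $\bg'\cdot\bu'=0$, the profile equation gives:
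\[
\left(m^2e^{\nu z}\Omega\right)'=m^2e^{\nu z}\,\bg\cdot(\sigma\bG-\bS),
\]
where:
\[
\bg\cdot(\sigma\bG-\bS)=(\sigma+1)\Big(\sum_iu_i^2u_{i-1}-3P\Big)+(\sigma-1)\Big(\sum_iu_i^2u_{i+1}-3P\Big).
\]
By the arithmetic-geometric mean inequality, this is positive at every interior point other than $\bu^*$. By uniqueness for the profile equation, $\bu$ cannot equal $\bu^*$ on an interval. Thus $m^2e^{\nu z}\Omega$ is strictly increasing. This forces $\nu\ne0$ for a periodic wave, and \cref{lem:Speed} does the same for a persistent one. As $m^2\Omega$ is bounded, $m^2e^{\nu z}\Omega\to0$ when $\nu z\to-\infty$. The claim follows.
\end{proof}

\subsection{Deviation from the Unbiased Dynamics}
Let $\bE=\bu'+\bG$. By \cref{eqn:TW,eqn:Key}:
\[
\bE'=(\nabla\bG-\nu)\bE+(\nu-\sigma)\bG.
\]
Since $\sum_iE_i=0$, this can be written as:
\begin{equation}
E_i'=-(\nu-1+2u_{i+1})E_i+2u_iE_{i-1}+(\nu-\sigma)u_ig_i.
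\label{eqn:E}
\end{equation}
Write $f^\pm=\max(\pm f,0)$. We will use the following fact three times.
\begin{quote}
$(*)$ If $V\ge0$ is bounded and locally Lipschitz on $\mathbb R$, and $V'\le-\epsilon V$ almost everywhere on $\{V>0\}$ for some $\epsilon>0$, then $V\equiv0$.
\end{quote}
Indeed, $e^{\epsilon z}V$ is non-increasing and tends to zero as $z\to-\infty$.

Suppose first that $\nu=\sigma$, and let $V=\max_i|E_i|$. At a point where $V$ is positive and differentiable, a cyclic relabeling and a change of sign of $\bE$ let us assume $E_1,E_2\ge0$ and $V=-E_3$. Then:
\[
V'=-(\nu-1+2u_1)V-2u_3E_2\le-2\eta V.
\]
By $(*)$, $\bE\equiv\mathbf0$. Thus a persistent wave with $\nu=\sigma$ solves \cref{eqn:First}.

It remains to exclude $\nu\ne\sigma$. In that case define the bounded functions:
\[
w_i=\frac{2E_i}{\nu-\sigma},\qquad h_i=g_i+w_{i-1},
\]
so that $\sum_iw_i=\sum_ih_i=0$ and $u_i'=-u_ig_i+\frac{\nu-\sigma}2w_i$. They satisfy:
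\begin{equation}
\left\{
\begin{aligned}
w_i'&=-(\nu-1+2u_{i+1})w_i+2u_ih_i,\\
h_i'&=-u_ih_i+\alpha_iw_{i+1}+\beta_iw_i,
\end{aligned}\right.
\label{eqn:wh}
\end{equation}
where:
\[
\alpha_i=\sigma-1+u_i+2u_{i-1}>0,\qquad \beta_i=\frac{\sigma+\nu}2-1+u_i\ge u_i.
\]
The first equation is \cref{eqn:E}. For the second, add the equation for $w_{i-1}'$ to:
\[
g_i'=-u_{i-1}g_{i-1}+u_{i+1}g_{i+1}+\frac{\nu-\sigma}2(w_{i-1}-w_{i+1}).
\]
Using $\sum_ju_jg_j=0$, the result is $h_i'=-u_ih_i-\beta_iw_{i-1}+(\frac{\sigma-\nu}2+2u_{i-1})w_{i+1}$. Now substitute $w_{i-1}=-w_i-w_{i+1}$.

In the order $w_1,h_1,w_2,h_2,w_3,h_3$, \cref{eqn:wh} is a cyclic system with positive couplings. The next lemma says that this cycle has at most two sign changes. The idea of counting sign changes comes from the theory of monotone cyclic feedback systems \cite{MPS90}. Here we need the value of the count, which we obtain from a Lyapunov function.

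\begin{lemma}\label{lem:Sign}
Suppose $\nu\ne\sigma$. At every $z$ there is an index $i$ for which $w_i$, $h_i$ and $w_{i+1}$ are all non-negative or all non-positive.
\end{lemma}
\begin{proof}
We first show that:
\begin{equation}
w_i\ge-\tfrac23u_i.
\label{eqn:Lower}
\end{equation}
Let $v_i=u_i+\frac32w_i$ and $b=(2\nu+\sigma-3)/3$. Since $\nu,\sigma\ge1$ and $\nu\ne\sigma$, we have $b>0$. From \cref{eqn:wh}:
\[
v_i'=2u_iv_{i-1}-2u_{i+1}v_i-b(v_i-u_i).
\]
Hence $(v_i^-)'\le2u_iv_{i-1}^--2u_{i+1}v_i^--bv_i^-$ almost everywhere. The first two terms cancel on summing over $i$. Applying $(*)$ to $\sum_iv_i^-$ gives \cref{eqn:Lower}.

Now define:
\[
V=\min_i\,\min\left\{w_i^++h_i^++w_{i+1}^+,\;w_i^-+h_i^-+w_{i+1}^-\right\}.
\]
We must show that $V\equiv0$. At almost every point, $V$ and all the $w_i^\pm$ and $h_i^\pm$ are differentiable. Fix such a point at which $V>0$. There, $V'$ equals the derivative of any sum that attains the minimum. Moreover, any $w_i$ or $h_i$ that vanishes there has zero derivative. We may therefore differentiate as if all signs were fixed.

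Since $V>0$, we have $\bw\ne\mathbf0$. After a cyclic relabeling, choose $\varepsilon=\pm1$ so that $W_i=\varepsilon w_i$ satisfies:
\[
W_1\ge0,\qquad W_2\ge0,\qquad W_3=-(W_1+W_2)<0.
\]
Put $H_i=\varepsilon h_i$. Then $(W_i,H_i)$ also satisfies \cref{eqn:wh}. As $V>0$, we have $H_1<0$, and inspection of the six sums gives:
\begin{equation}
V=\min\left\{-H_1,\;W_2+H_2^+,\;W_1+H_3^+,\;W_1+W_2\right\}.
\label{eqn:V}
\end{equation}

\emph{Case 1: $V=-H_1$.} Then $V'=u_1H_1-\alpha_1W_2-\beta_1W_1\le-\eta V$.

\emph{Case 2: $V=W_2+H_2^+$.} If $H_2\le0$, then $V'=W_2'\le-2\eta V$. If $H_2>0$, then $H_2\le W_1$ by \cref{eqn:V}, and:
\begin{align*}
V'=W_2'+H_2'&=u_2(H_2-W_1)-(\sigma-1+2u_1)W_1-\left(\tfrac{\sigma+\nu}2-1+2u_1+2u_3\right)W_2\\
&\le-2\eta(W_1+W_2)\le-2\eta V.
\end{align*}

\emph{Case 3: $V=W_1+H_3^+$.} If $H_3\le0$, then $V'=W_1'\le-2\eta V$. If $H_3>0$, then:
\begin{equation}
V'=W_1'+H_3'=\left(\tfrac{\sigma-\nu}2-(\nu-1)\right)W_1-u_3H_3-B,\qquad B=-2u_1H_1+\beta_3W_2.
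\label{eqn:Case3}
\end{equation}
By \cref{lem:Speed}, the coefficient of $W_1$ is at most $\sqrt6/4$. We claim that $B\ge\frac23W_1$. By the definition of $h_i$ and \cref{eqn:V}:
\[
\varepsilon(u_1-u_2)=W_2-H_3\ge0,\qquad \varepsilon(u_1-u_3)=H_2-W_1=-H_1-H_3-W_1\ge0.
\]
Since $\beta_3\ge u_3$, there are two possibilities. If $\varepsilon=1$, then $u_1\ge\frac13$ and $B\ge2u_1W_1\ge\frac23W_1$. If $\varepsilon=-1$, then $u_1\le\min(u_2,u_3)$, so $\beta_3\ge u_1$ and:
\[
B\ge2u_1(W_1+u_3-u_1)+u_1(u_2-u_1)\ge2u_1W_1+u_1(1-3u_1).
\]
Here $1-3u_1\ge0$, and \cref{eqn:Lower} gives $u_1\ge\frac32W_1\ge\frac23W_1$. Therefore $B\ge2u_1W_1+\frac23W_1(1-3u_1)=\frac23W_1$, which proves the claim. As $\frac23-\frac{\sqrt6}4>\frac1{20}$, \cref{eqn:Case3} yields $V'\le-\frac1{20}W_1-\eta H_3$.

\emph{Case 4: none of the above.} Then $V=W_1+W_2<W_1+H_3^+$, so $H_3>0$. Thus:
\[
V'=-W_3'=-(\nu-1+2u_1)V-2u_3H_3\le-2\eta V.
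\]

In every case $V'\le-\min(\eta,\frac1{20})V$, and $(*)$ gives $V\equiv0$.
\end{proof}

\subsection{Selection of the Wave Speed}

\begin{lemma}\label{lem:Ext}
If $\nu<\sigma$, then $P(\bu(z))$ has no local minimum. If $\nu>\sigma$, it has no local maximum. In both statements, non-strict extrema are included.
\end{lemma}
\begin{proof}
Consider a local extremum. By \cref{lem:Rot}, $\bu\ne\bu^*$ there, so $\bG$ spans the tangent to the level curve of $P$. Hence for some real $\xi$:
\[
\bw=\xi\bG,\qquad \bu'=-\tau\bG,\qquad \tau=1-\frac{\nu-\sigma}2\xi.
\]
Since $\Omega=\tau\sum_iu_ig_i^2$ is positive, $\tau>0$.

Suppose $\xi<0$, and let $i$ be the index from \cref{lem:Sign}. Since $g_i=w_i+h_i+w_{i+1}$, we have $0\le w_ig_i=\xi u_ig_i^2$. Thus $g_i=0$, which forces $w_i=w_{i+1}=0$. Then $\bw=\mathbf0$ and $\bG=\mathbf0$, a contradiction.

Suppose $\xi=0$. At this point $\bp+\bg=\mathbf0$, and \cref{eqn:E} gives $(\bp+\bg)'=(\nu-\sigma)\bg$. The right side of \cref{eqn:ell} is $(\bg-\bp)\cdot(\bg+\bp)$. Hence $\ell'=\ell''=0$ and $\ell'''=2(\nu-\sigma)|\bg|^2\ne0$, which is impossible at an extremum.

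Therefore $\xi>0$. By \cref{eqn:ell}, $\ell''=(1-\tau)(1+\tau)|\bg|^2$, which is non-zero and has the sign of $\nu-\sigma$.
\end{proof}

\begin{theorem}\label{thm:Class}
Let $-1\le a<0$. Every periodic or persistent wave of \cref{eqn:Infinite} is, up to translation and reflection, one of the waves of \cref{thm:Exact}. In particular, it is periodic, it has $|c|=\tilde c$, and $u_1u_2u_3$ is constant along it. A periodic wave of wavelength $L$ exists if and only if $L>L_*$, and it is then unique up to translation and reflection.
\end{theorem}
\begin{proof}
Periodic waves are persistent by \cref{lem:Basic}. We have seen that a persistent wave with $\nu=\sigma$ solves \cref{eqn:First}, so it suffices to exclude the other values of $\nu\ge0$.

Suppose $\nu<\sigma$. A suitable limit of translates of $\bu$ attains the value $\inf_zP(\bu(z))<\frac1{27}$ as a global minimum of $P$. This limit has components at least $\eta$, and it is non-constant because it differs from $\bu^*$. It is thus a persistent wave with the same $\nu$, contradicting \cref{lem:Ext}.

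Suppose $\nu>\sigma$. Having no local maximum, $P$ is monotone near $-\infty$. Every limit of translates at $-\infty$ therefore has constant $P$. By \cref{lem:Ext}, such a limit cannot be a wave, so it is the constant $\bu^*$. Hence $(\bu,\bu')\to(\bu^*,\mathbf0)$ as $z\to-\infty$. On the simplex, \cref{eqn:TW} is a four-dimensional system, and its eigenvalues at this fixed point solve:
\[
\chi^2+\nu\chi+\frac13\pm\frac{\mathrm i\sigma}{\sqrt3}=0.
\]
If $\operatorname{Re}\chi\ge0$, the imaginary part of this equation gives $|\operatorname{Im}\chi|\le\sigma/(\sqrt3\nu)<1/\sqrt3$. The real part of the left side is then positive, which is impossible. Thus the fixed point is a hyperbolic sink. No other orbit converges to it as $z\to-\infty$, and we again have a contradiction.
\end{proof}

Neither hypothesis of the theorem can be dropped. On the edge $u_3=0$, the profile equation in the original variables is $Du_2''+cu_2'+u_1u_2(1+au_1)=0$. For $-1<a<0$ this is monostable and has fronts, which are not persistent, for a half-line of speeds \cite{HR75}. For $a<-1$ and $c=0$ it has a center at $u_1=-1/a$. The periodic profiles around this center are not among those of \cref{thm:Exact}.

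\section{Traveling Waves with Finite Population}\label{sec:Finite}
We now construct solutions of \cref{eqn:TWF} in which the three population counts are translates of each other. We use the Leray--Schauder continuation theorem \cite{LS34} (see also \cite{R71}) in the following form.
\begin{quote}
Let $X$ be a Banach space. Let $\mathcal T:[0,\infty)\times X\to X$ be continuous and map bounded sets to relatively compact sets. Suppose that $v=\mathcal T(0,v)$ has exactly one solution $v_0$, and that the derivative of $v-\mathcal T(0,v)$ at $v_0$ exists and is invertible. Then the connected component of $(0,v_0)$ in $\{(s,v):v=\mathcal T(s,v)\}$ is unbounded.
\end{quote}
As in Rabinowitz \cite{R71}, we control the component by counting zeros. In our setting the count is preserved because of \cref{lem:Rot}.

\subsection{Reduction to a Scalar Equation}
Let $X$ be the space of $2\pi$-periodic $C^1$ functions of $\theta$ with mean zero. For $Y\in X$, define:
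\[
Y_j(\theta)=Y\left(\theta+\tfrac{2\pi}3(j-1)\right),\qquad m=\sum_je^{Y_j},\qquad u_j=\frac{e^{Y_j}}m,\qquad f(Y)=\sigma g_1+u_1-\tfrac13.
\]
The $u_j$ are translates of each other, so $f(Y)$ has mean zero. Denoting means by a bar, consider the following equation with real parameters $\lambda$ and $\mu$:
\begin{equation}
Y''+\mu Y'+(Y')^2-\overline{(Y')^2}+\lambda f(Y)=0.
\label{eqn:Y}
\end{equation}
Given a solution with $\lambda>0$, put $z=\sqrt\lambda\,\theta$, $\nu=\mu/\sqrt\lambda$ and $\Gamma=\frac13+\overline{(Y')^2}/\lambda$. Then the functions $U_j=e^{Y_j}$ satisfy:
\[
\frac{d^2U_j}{dz^2}+\nu\frac{dU_j}{dz}+(\sigma g_j+u_j-\Gamma)U_j=0.
\]
Summing over $j$ gives the second equation of \cref{eqn:TWF}. Substituting $U_j=mu_j$ then gives the first. In the original variable $x$, this solution has the period:
\begin{equation}
\frac{2\pi\sqrt\lambda}\kappa=L_*\sqrt{\lambda/3}.
\label{eqn:Llambda}
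\end{equation}

To fix the phase, write $Y=s\varphi$ with $\varphi=\cos\theta+\psi$, where $\psi\in X$ is orthogonal to $\cos\theta$ and $\sin\theta$. If $s>0$, then $Y_1-Y_2$ has a non-zero first harmonic, so $\bu$ is non-constant. Let:
\[
f_s(\varphi)=\int_0^1f'(ts\varphi)\varphi\,dt,
\]
where $f'$ is the Fr\'echet derivative. This depends smoothly on $(s,\varphi)$, is bounded on bounded sets, and equals $f(s\varphi)/s$ for $s\ne0$. Let $\mathcal K$ be the inverse of $-d^2/d\theta^2$, which is a compact map from the continuous periodic functions of mean zero into $X$. For $s\ne0$, \cref{eqn:Y} is equivalent to:
\begin{equation}
\varphi-\mathcal K\left[\mu\varphi'+s\left((\varphi')^2-\overline{(\varphi')^2}\right)+\lambda f_s(\varphi)\right]=0.
\label{eqn:Phi}
\end{equation}
Regard $s$ as the parameter, and identify the unknown $(\psi,\lambda,\mu)$ with $v=\psi+\lambda\cos\theta+\mu\sin\theta\in X$. Since $v-\varphi$ lies in a two-dimensional space, \cref{eqn:Phi} has the form $v=\mathcal T(s,v)$ with $\mathcal T$ smooth and compact.

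The operator $f'(0)$ multiplies $e^{\mathrm ij\theta}$ by $b_j$, where:
\[
b_j=\begin{cases}\frac13\left(1\mp\mathrm i\sqrt3\,\sigma\right)&\text{if }j\equiv\pm1\pmod3,\\0&\text{if }j\equiv0\pmod3.\end{cases}
\]
At $s=0$, \cref{eqn:Phi} therefore says that the Fourier coefficients of $\varphi$ satisfy:
\[
\left(-j^2+\mathrm ij\mu+\lambda b_j\right)\hat\varphi_j=0.
\]
As $\hat\varphi_1=\frac12$, we must have $\lambda=3$ and $\mu=\sqrt3\,\sigma$. For $|j|\ge2$, the factor in parentheses then has real part at most $1-j^2<0$, so $\psi=0$. Thus there is exactly one solution $v_0$ at $s=0$.

The derivative at $v_0$ is injective. On the modes $|j|\ge2$ this follows from the same computation. On the first mode it follows because $b_1$ and $\mathrm i$ are linearly independent over $\mathbb R$. The derivative is a compact perturbation of the identity, so it is invertible.

\subsection{Continuation to All Longer Wavelengths}

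\begin{theorem}\label{thm:Finite}
Let $a<0$.
\begin{enumerate}
\item[(a)] \cref{eqn:Finite} has a curve of periodic waves along which $\bu\to\bu^*$ and $c\to\tilde c$.
\item[(b)] If $-1\le a<0$, then \cref{eqn:Finite} has a periodic wave of wavelength $L$ for every $L>L_*$.
\item[(c)] If $-1\le a<0$, then every periodic wave of \cref{eqn:Finite} has $c\ne0$ and $a/3<\gamma<0$, and its profile $\bu$ is not the profile of a wave of \cref{eqn:Infinite}.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from the implicit function theorem at $(0,v_0)$, where $\mu/\sqrt\lambda=\sigma$.

For (b), let $\mathcal C$ be the unbounded component given by the continuation theorem. Consider a point of $\mathcal C$ with $s>0$. Let $d=Y_1-Y_2$, and let $\|\cdot\|$ be the $L^2$ norm over one period. We have:
\[
f(Y)=\sigma(u_3-u_2)+\tfrac13(u_1-u_2)+\tfrac13(u_1-u_3),\qquad |u_i-u_j|\le\min\left(1,|Y_i-Y_j|\right).
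\]
Multiply \cref{eqn:Y} by $Y''$ and integrate. The three middle terms contribute nothing, so:
\begin{equation}
\|Y''\|\le|\lambda|\,\|f(Y)\|\le|\lambda|(\sigma+1)\min\left(\sqrt{2\pi},\|d\|\right).
\label{eqn:Est}
\end{equation}
By Wirtinger's inequality, $\|d\|\le2\|Y\|\le2\|Y'\|\le2\|Y''\|$. Hence $|\lambda|\ge1/(2\sigma+2)$. Since $\mathcal C$ is connected and contains a point with $\lambda=3$, we have $\lambda>0$ throughout $\mathcal C$. Every point of $\mathcal C$ with $s>0$ is therefore a periodic wave.

At a multiple zero of $d=\log(u_1/u_2)$ we would have $u_1=u_2$ and $u_1'=u_2'$. Then $g_3=0$ and $g_1=-g_2$, so $\Omega=0$, contrary to \cref{lem:Rot}. Thus the function $\varphi(\theta)-\varphi(\theta+\frac{2\pi}3)$, which equals $d/s$ for $s>0$, has only simple zeros. At $s=0$ it has two simple zeros per period, and it varies continuously in $C^1$ along $\mathcal C$. We conclude that $d$ always has exactly two zeros per period, both simple. In particular, the least period of $\bu$ in $\theta$ is $2\pi$, and \cref{eqn:Llambda} is the wavelength.

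Suppose that $\lambda$ is bounded on $\mathcal C$. Below, $C$ denotes constants that are independent of the point of $\mathcal C$. By \cref{eqn:Est}, $\|Y\|_{C^1}\le C\|Y''\|\le C$, so $s$ is bounded. From \cref{eqn:Y,eqn:Est}:
\[
|\mu|\,\|Y'\|\le\|Y''\|+\|Y'\|_\infty\|Y'\|+\lambda\|f(Y)\|\le C\|Y'\|,
\]
so $\mu$ is bounded.

We claim that $\|Y''\|\le Cs$. If not, then $s/\|Y''\|\to0$ along some sequence. Along a subsequence, $d/\|Y''\|$ converges uniformly to a function $d_\infty$ that is orthogonal to $1$, $\cos\theta$ and $\sin\theta$. By \cref{eqn:Est}, $d_\infty\ne0$. We now use the classical Sturm--Hurwitz argument. Each $d$ has exactly two zeros, both simple, so there is a linear combination $\rho$ of $1$, $\cos\theta$ and $\sin\theta$ with $\|\rho\|=1$ and $\rho d\ge0$. Along a further subsequence $\rho\to\rho_\infty$. The function $\rho_\infty d_\infty$ is non-negative and has integral zero, while $\rho_\infty$ has at most two zeros per period. Hence $d_\infty=0$. This contradiction proves the claim.

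By the claim, $\varphi=Y/s$ is bounded in $X$. So $\mathcal C$ is bounded, which is false. Therefore $\lambda$ is unbounded on $\mathcal C$, and by connectedness it takes every value in $(3,\infty)$. These values occur with $s>0$, and (b) follows from \cref{eqn:Llambda}.

For (c), \cref{lem:Rot} gives $c\ne0$. Integrating the second equation of \cref{eqn:TWF} over a period gives $\Gamma=\int qm/\int m\in(\frac13,1)$, so $a/3<\gamma<0$. Finally, suppose that $\bu$ also solves \cref{eqn:TW} with some speed $\nu_0$. Then $(\nu-\nu_0+2m'/m)\bu'=\mathbf0$, and $\bu'$ never vanishes by \cref{lem:Rot}. The periodic function $m$ is therefore constant, and $q\equiv\Gamma$. By \cref{thm:Class}, $P$ is constant as well. The $u_i$ are then the roots of a fixed cubic, so $\bu$ is constant, a contradiction.
\end{proof}

\section{Example: Waves on a Circle}
A wave on a circle of length $\Lambda$ has wavelength $\Lambda/j$ for some integer $j\ge1$. Let $-1\le a<0$. By \cref{thm:Class}, up to translation and reflection the infinite population model has one wave for each $j$ with $jL_*<\Lambda$, and no others. By \cref{thm:Finite}, the finite population model has at least as many.

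The simulations in \cite{GMD} use $a=-\frac45$, $D=\frac1{12}$ and $\Lambda=2\pi$. Here:
\[
\tilde c=\frac12\sqrt{\frac3{10}},\qquad L_*=2\pi\sqrt{\frac58},
\]
so only $j=1$ is possible. The infinite population model thus has exactly one wave on this circle, up to translation and reflection. It is given by \cref{eqn:sn} with $z=\sqrt{24/5}\,(x-\tilde ct)$, where $K$ is determined by \cref{eqn:LK}:
\[
{}_2F_1\left(\tfrac13,\tfrac23;1;1-27K\right)=\sqrt{8/5},\qquad K\approx0.012.
\]
On the same circle and with the same parameters, the finite population model has a wave whose total population decays at a rate $|\gamma|<\frac4{15}$.

\section{Conclusion}
For rock-paper-scissors with $-1\le a<0$, we determined all periodic and all persistent traveling waves of the infinite population spatial replicator. They are the cycles of the unbiased game, and the speed computed in \cite{GMD} at the Hopf bifurcation is their exact speed at every amplitude. In the same range of $a$, none of these profiles is a periodic wave of the finite population model, but that model has a different wave for each of their wavelengths.

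Several questions remain open. In the finite population case, we have not shown that the wave of a given wavelength is unique, or that wavelengths $L\le L_*$ are impossible. For $a<-1$, we have the explicit family and the small finite population waves, but no classification. Finally, the stability of the waves under the partial differential equations is not addressed here. \cref{eqn:sn} provides an explicit starting point for that problem.

\appendix
\section{Relation to Other Models of Cyclic Competition}\label{sec:Other}
Much of the literature on spatial RPS concerns Lotka--Volterra systems of May--Leonard type, in which the densities are in general not confined to a simplex. Postlethwaite and Rucklidge \cite{PR17,PR19} follow periodic waves in such a system from a Hopf bifurcation to heteroclinic bifurcations, combining analysis with numerical continuation. There the speed varies along the branch, in contrast with \cref{thm:Class}. The stability of those waves is studied numerically in \cite{HOPR}. Li and Terracini \cite{LT} construct rotating spirals for a three-species competition system on a disk.

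The closest classification result that we know of is due to Spadaro, Verzini and Zilio \cite{SVZ}. They characterize the rotating waves on a circle, and their speed, in the segregated limit of a competition-diffusion system, assuming that the densities are rotations of one profile. \cref{thm:Class} concerns a different equation. It involves no singular limit, and both periodicity and cyclic symmetry are part of its conclusion. Exact solutions of diffusive Lotka--Volterra systems for special parameter values are reviewed in \cite{CD}.

\end{document}
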